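# Multi-Row Mixed Integer Cuts from Root Systems and Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Wolsey [12] determined the two-row cuts that behave like the Gomory mixed integer cut: the inequality for the continuous variables is extreme, and it has a unique minimal lifting to the integer variables. Among polygons with one integer point inside each side, a single triangle qualifies. In higher dimensions, a single simplex qualifies among all simplices and pyramids with one integer point inside each facet [1, 6]. We show that once other shapes are allowed, at least $2^{n^2/36-O(n\log n)}$ inequivalent polytopes in $\mathbb R^n$ qualify.

We study lattice-free polytopes that have one lattice point inside each facet and an inscribed ellipsoid touching the facets at these points. For this class we characterize unique lifting through the Voronoi cell of the lattice. When the lifting is unique, the resulting inequality is extreme exactly when the lattice is not an orthogonal sum, and at the center of the ellipsoid the lifting function is given by a difference of two squared distances. When in addition the shortest lattice vectors span the space, we classify the polytopes completely, by root systems and constant-weight cosets of codes. The list contains a parallelepiped in every dimension $n\ge3$, exceptional cuts in six and seven rows, and a cut for every binary linear code.

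## 1 Introduction

The Gomory mixed integer cut (GMIC) can be derived in two steps. One first takes an extreme inequality for the continuous variables of a tableau row, and then lifts the integer variables. The second step involves no choice, and its outcome has a closed form.

Dey and Wolsey [12] carried out this derivation for two rows. An extreme inequality for the continuous variables has a unique minimal lifting when it comes from a split, from a triangle with several integer points inside one side, or from the triangle $\operatorname{conv}\{0,2e_1,2e_2\}$. It does not for any other triangle or for any quadrilateral. They proposed higher dimensions, and closed forms for the lifting function, as directions for further work.

Basu et al. [4] proved that unique lifting is equivalent to a covering property. Basu, Cornuéjols and Köppe [6] showed that $\operatorname{conv}\{0,ne_1,\dots,ne_n\}$ is the only simplex with unique lifting and one integer point inside each facet, up to unimodular equivalence. Averkov and Basu [1] extended this to pyramids. They also introduced the coproduct, which together with limits produces all the examples then known, and they posed the explicit description of unique-lifting polytopes as a problem. These operations were developed further in [8, 9], and the non-unique case in [7]. A polytope in $\mathbb R^n$ that is built from intervals by coproducts and limits has at most $2n$ vertices.

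Our starting point is that an interval, the triangle above and the simplex of [6] each have an inscribed ellipsoid that touches every facet at an integer point. We call such polytopes *tangent polytopes*. The construction goes back to Balas et al. [3], who used the tangent planes at the vertices of the unit cube to strengthen the spherical cut of [2].

We measure lengths in the metric in which the ellipsoid is a ball. Let $f$ be its center, $V$ the Voronoi cell of the lattice, and $d(u)$ the distance from $u$ to the lattice. For a lattice-free tangent polytope with one lattice point inside each facet, we prove the following.

1. The lifting is unique if and only if every lattice point in the interior of $f+2V$ is a nearest lattice point to $f$. With $f$ as the fractional point, the coefficient of an integer column $u$ is then
$$\frac12+\frac{d(u)^2-d(u+f)^2}{2\,d(f)^2}.$$
2. If the lifting is unique, the lifted inequality is extreme if and only if the lattice is not an orthogonal direct sum. This holds for every fractional point in the interior.
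3. Suppose that the shortest lattice vectors span $\mathbb R^n$. Then the lifting is unique if and only if the polytope comes from a root lattice and a coset of a code whose words all have full support and the same weight.
4. The number of extreme examples in item 3 is $2^{\Theta(n^2)}$, up to unimodular equivalence.

The GMIC and the triangle of [12] correspond to the root systems $A_1$ and $A_2$. The system $D_n$ gives a polytope with $2^n$ vertices, whose lifting function is computed by rounding $n$ numbers. We do not classify unique-lifting polytopes that are not tangent polytopes.

Section 2 collects background material. Section 3 proves the closed form, and Section 4 shows that its hypothesis is necessary. Section 5 treats extremality. Section 6 contains the classification and the count, Section 7 gives examples, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Mixed integer infinite-group problem

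A linear change of coordinates turns an ellipsoid into a ball and $\mathbb Z^n$ into another lattice. We therefore work with the standard inner product and an arbitrary lattice $\Lambda\subset\mathbb R^n$ of rank $n$. Two polytopes are *equivalent* if an affine bijection maps one to the other and also maps the first lattice onto the second.

Let $f\notin\Lambda$ and $T=\Lambda-f$. The mixed integer infinite-group problem consists of the finitely supported functions $x:\mathbb R^n\to\mathbb Z_+$ and $y:\mathbb R^n\to\mathbb R_+$ with
$$\sum_u u\,x(u)+\sum_w w\,y(w)\in T .$$
A pair $(\phi,\pi)$ of functions from $\mathbb R^n$ to $\mathbb R_+$ is *valid* if $\sum\phi(u)x(u)+\sum\pi(w)y(w)\ge1$ for all solutions. We then call $\phi$ a *lifting* of $\pi$. A valid pair is *minimal* if no other valid pair lies pointwise below it, and *extreme* if it is not the midpoint of two distinct valid pairs. The same terms apply to $\pi$ alone for the *continuous problem*, in which $x=0$.

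A polytope is *lattice-free* if its interior misses $\Lambda$. Such a polytope is maximal lattice-free if the relative interior of each facet meets $\Lambda$.

**Theorem 1 ([5, 10])** *Minimal functions for the continuous problem are sublinear. If $P$ is a maximal lattice-free polytope with $f$ in its interior, then the gauge $\pi$ of $P-f$ is minimal.*

For such a gauge, the *trivial fill-in function* of [12] is
$$\phi^{\bar0}(u)=\min_{\lambda\in\Lambda}\pi(u+\lambda).$$
It is always a lifting of $\pi$.

**Theorem 2 ([4, 1])** *The gauge $\pi$ has a unique minimal lifting if and only if*
$$\phi^{\bar0}(u)+\phi^{\bar0}(-f-u)=1\qquad\forall u\in\mathbb R^n. \tag{1}$$
*Whether this holds depends only on $P$ and $\Lambda$, and not on the choice of the fractional point in the interior of $P$.*

In this case we say that $P$ has *unique lifting*. Every lifting $\phi$ satisfies $\phi(u)\ge1-\phi^{\bar0}(-f-u)$. So under (1), every lifting satisfies $\phi\ge\phi^{\bar0}$.

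### 2.2 Tangent polytopes

Write $d(u)=\min_{\lambda\in\Lambda}|u-\lambda|$. The Voronoi cell is
$$V=\{u: |u|=d(u)\}=\{u:2\langle u,\lambda\rangle\le|\lambda|^2\ \ \forall\lambda\in\Lambda\}.$$
Put $\rho=d(f)$ and $Z=\{z\in T:|z|=\rho\}$.

**Definition 3** *Suppose that $0$ lies in the interior of $\operatorname{conv}Z$. Let*
$$\pi(w)=\max_{z\in Z}\frac{\langle z,w\rangle}{\rho^2},\qquad P=f+\{w:\pi(w)\le1\}.$$
*We call $P$ the tangent polytope of $(\Lambda,f)$. It is a one-point polytope if it is lattice-free and the relative interior of each facet contains exactly one lattice point.*

For $z\in Z$, let $K_z$ be the cone on which $\pi(w)=\langle z,w\rangle/\rho^2$. It is the normal cone of $\operatorname{conv}Z$ at $z$, so its facets correspond to the edges of $\operatorname{conv}Z$ at $z$. Since $\langle z',z\rangle<\rho^2$ for all other $z'\in Z$, we have $z\in\operatorname{int}K_z$. Thus each $z$ defines a facet of $P$, with the lattice point $f+z$ in its relative interior. In particular, a lattice-free tangent polytope is maximal.

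### 2.3 Root lattices

We use the following standard facts; see [11, Chapters 4 and 21] and [14]. A *root lattice* $\Lambda_0$ is a lattice with integral inner products that is generated by its *roots*, the vectors $\alpha$ with $|\alpha|^2=2$. Its dual lattice is denoted by $\Lambda_0^*$.

- **(R1)** $\Lambda_0$ is an orthogonal sum of *blocks* $\Lambda_1,\dots,\Lambda_m$, each of type $A_k$, $D_k$, $E_6$, $E_7$ or $E_8$. Every root lies in a block. The group $G_j=\Lambda_j^*/\Lambda_j$ has order $k+1$, $4$, $3$, $2$ or $1$, respectively.
- **(R2)** The reflections $x\mapsto x-\langle x,\alpha\rangle\alpha$ in the roots of a block generate its Weyl group. This group acts irreducibly on the span of the block, fixes no nonzero vector there, and preserves each class in $G_j$.
- **(R3)** A vector $x$ is shortest in $x+\Lambda_0$ if and only if $|\langle x,\alpha\rangle|\le1$ for all roots $\alpha$.

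An element of $G=\Lambda_0^*/\Lambda_0=G_1\times\dots\times G_m$ is a *word*, and a subgroup of $G$ is a *code*. A word has *full support* if all its $m$ components are nonzero. Its *weight* $\omega$ is the least squared length of a vector in its class.

## 3 The trivial fill-in function

This section gives a condition under which rounding to a nearest lattice point computes the trivial fill-in function.

**Definition 4** *A vector $t\in T$ is reducible if*
$$|t|^2\ge|t-\lambda|^2+|\lambda|^2\quad\text{for some }\lambda\in\Lambda\setminus\{0\}. \tag{2}$$
*The coset $T$ is uniform if all its irreducible vectors belong to $Z$.*

Inequality (2) says that $\langle t,\lambda\rangle\ge|\lambda|^2$. Hence $t$ is irreducible exactly when $t\in\operatorname{int}(2V)$, and uniformity is the condition in item 1 of the introduction.

**Theorem 5 (Closed form)** *Let $P$ be a tangent polytope with $T$ uniform. Then $P$ is maximal lattice-free and has unique lifting. Moreover, $\phi^{\bar0}=\pi$ on $V$, and*
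$$\phi^{\bar0}(u)=\frac12+\frac{d(u)^2-d(u+f)^2}{2\rho^2}\qquad\forall u\in\mathbb R^n. \tag{3}$$

**Proof.** Denote the right-hand side of (3) by $\Phi(u)$. This function is continuous and $\Lambda$-periodic. It satisfies $\Phi(0)=0$ and $\Phi(u)+\Phi(-f-u)=1$.

For a dense set of points $u$, there are $x\in u+\Lambda$ and $y\in T-u$ in the interior of $V$. Then $x+y\in T\cap\operatorname{int}(2V)$, so $x+y\in Z$. Hence the polytopes
$$\lambda+\big(V\cap(z-V)\big),\qquad\lambda\in\Lambda,\ z\in Z,$$
cover a dense set. They form a locally finite family, so they cover $\mathbb R^n$.

Let $u=\lambda+x$ with $x\in V\cap(z-V)$. Then $d(u)=|x|$ and $d(u+f)=|z-x|$, which gives $\Phi(u)=\langle z,x\rangle/\rho^2$. For every $z'\in Z$ we have $|z'-x|\ge|z-x|$, because $z-x\in V$ and $z'-z\in\Lambda$. This means that $\langle z',x\rangle\le\langle z,x\rangle$. Therefore
$$\Phi(u)=\frac{\langle z,x\rangle}{\rho^2}=\pi(x). \tag{4}$$

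By (4), $\Phi$ is piecewise linear with gradients in $Z/\rho^2$. Following the segment from $0$ to $w$, we obtain
$$\Phi(w)\le\pi(w)\qquad\forall w\in\mathbb R^n. \tag{5}$$
Since $\Phi=1$ on $T$, it follows that $P$ is lattice-free, and hence maximal.

Periodicity and (5) give $\Phi\le\phi^{\bar0}$, while (4) gives $\Phi\ge\phi^{\bar0}$. This proves (3), and (1) follows. Finally, if $u\in\operatorname{int}V$, then $x=u$ in (4). So $\phi^{\bar0}=\pi$ on $V$ by continuity. $\square$

The formula also determines the lifting for any other fractional point $f'\in\operatorname{int}P$. Let $\pi'$ be the gauge of $P-f'$. For $s\ge0$, we have $\pi'(w)\le s$ if and only if $\pi(w+s(f'-f))\le s$. Minimizing over $w\in u+\Lambda$ and using Theorem 2 gives the following.

**Corollary 6** *Under the hypotheses of Theorem 5, the unique minimal lifting of $\pi'$ is*
$$u\mapsto\min\{s\ge0:\ \phi^{\bar0}(u+s(f'-f))\le s\}.\qquad\square$$

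## 4 Unique lifting functions

We now prove the converse of Theorem 5 for one-point polytopes.

### 4.1 The tiling by cells

In this subsection, $P$ is a one-point tangent polytope with unique lifting. Put $D_z=K_z\cap(z-K_z)$. In the plane, these are the parallelograms that form the set $D(\pi)$ of [12].

**Notation.** For $\lambda\in\Lambda$ and $z\in Z$, the *cell* $(\lambda,z)$ is the polytope $\lambda+D_z$. Its *bottom* is $\lambda$, its *top* is $\lambda+z$, and its *label* is $z$. For a point $u$ of this cell we write
$$x=u-\lambda,\qquad y=\lambda+z-u .$$
Then $x,y\in K_z$ and $\pi(x)+\pi(y)=1$. Primes refer to a second cell.

The cell is bounded by *lower* hyperplanes $\langle x,z-z'\rangle=0$ and *upper* hyperplanes $\langle y,z-z'\rangle=0$, where $[z,z']$ runs over the edges of $\operatorname{conv}Z$ at $z$. A lower hyperplane contains the bottom but not the top, and an upper hyperplane contains the top but not the bottom.

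Let $E$ be the set of points that lie in some cell on both a lower and an upper hyperplane of that cell. It is a locally finite union of polytopes of dimension at most $n-2$.

**Lemma 7** *The cells cover $\mathbb R^n$. Suppose that $u$ lies in the cells $(\lambda,z)$ and $(\lambda',z')$. If $x\in\operatorname{int}K_z$, the two cells have the same top. If $y\in\operatorname{int}K_z$, they have the same bottom.*

**Proof.** Given $u$, equation (1) provides $x\in u+\Lambda$ and $y\in T-u$ with $\pi(x)+\pi(y)=1$. As $x+y\in T$, we get $\pi(x+y)=\pi(x)+\pi(y)=1$. So $x$ and $y$ lie in a common cone $K_z$. If $x\in\operatorname{int}K_z$, then $f+x+y$ is a lattice point in the relative interior of the corresponding facet, and so $x+y=z$. Thus the cells cover every point outside the null set $\Lambda+\bigcup_z\partial K_z$. Their union is closed, so they cover $\mathbb R^n$.

For the other claims, note that $x+y'$ and $x'+y$ belong to $T$. Hence
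$$2\le\pi(x+y')+\pi(x'+y)\le\pi(x)+\pi(y')+\pi(x')+\pi(y)=2 .$$
So $\pi(x+y')=\pi(x)+\pi(y')=1$. If $x\in\operatorname{int}K_z$, the argument above gives $x+y'=z$, that is, $y'=y$. In the same way, $y\in\operatorname{int}K_z$ gives $x'=x$. $\square$

It follows that an interior point of a cell lies in no other cell, and that two cells meeting outside $E$ share their bottom or their top. Call two cells *neighbors* if their intersection has dimension $n-1$. A generic segment shows that any two cells are joined by a chain of neighbors.

**Lemma 8** *Neighbors share their bottom or their top, and their labels form an edge of $\operatorname{conv}Z$ that is normal to their intersection. Conversely, two cells with a common bottom or top are neighbors if their labels form an edge. The edge vectors of $\operatorname{conv}Z$ generate $\Lambda$.*

**Proof.** Neighbors meet outside $E$, so they share their bottom or their top, and their labels $z,z'$ differ. In the first case the vectors $x$ of the common points lie in $K_z\cap K_{z'}$, and in the second case the vectors $y$ do. So this cone has dimension $n-1$, which proves the first claim.

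If $[z,z']$ is an edge, all sufficiently short vectors of $K_z\cap K_{z'}$ lie in $D_z\cap D_{z'}$. Together with $D_z=z-D_z$, this proves the converse. Finally, along a chain of neighbors the bottom changes only by edge vectors. $\square$

### 4.2 Characterization

The next proof uses Voronoi's idea of lifting a tiling to a convex surface [17].

**Theorem 9** *A one-point tangent polytope has unique lifting if and only if $T$ is uniform.*

**Proof.** Sufficiency is Theorem 5. Assume that the lifting is unique. For $\lambda\in\Lambda$, define the affine function $h_\lambda(u)=|u|^2-|u-\lambda|^2$.

Suppose that the cells $(\lambda,z)$ and $(\lambda',z')$ meet outside $E$. We claim that $h_{\lambda'}\ge h_\lambda$ on the second cell. This is clear if $\lambda=\lambda'$. Otherwise the cells share their top. For $u$ in the second cell we then have
$$|u-\lambda|^2-|u-\lambda'|^2=|z-y'|^2-|z'-y'|^2=2\langle y',z'-z\rangle\ge0,$$
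because $y'\in K_{z'}$.

We can therefore define $h$ on $\mathbb R^n\setminus E$ by setting $h=h_\lambda$ on every cell with bottom $\lambda$. Near a point outside $E$, the function $h$ is the maximum of the functions $h_\lambda$ of the cells containing that point. So $h$ is convex on every segment that avoids $E$.

Let $u$ be an interior point of the cell $(0,z)$, and let $\nu\in\Lambda$. Choose an interior point $u'$ of a cell with bottom $\nu$ such that $[u,u']$ avoids $E$. Since $h=h_\nu$ near $u'$, convexity gives $h_0(u)\ge h_\nu(u)$, that is, $|u|\le|u-\nu|$. Thus $D_z\subseteq V$ for every $z\in Z$.

Now let $t\in T$ be irreducible, and take a cell $(\lambda,z)$ that contains $t/2$. The vectors $x$ and $y$ of this point lie in $D_z\subseteq V$, and both are congruent to $t/2$ modulo $\Lambda$. Since $t/2\in\operatorname{int}V$, we get $x=y=t/2$. Hence $t=z\in Z$. $\square$

## 5 Strength of the lifted inequalities

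We call $\Lambda$ *indecomposable* if it is not the orthogonal direct sum of two nonzero sublattices. Extremality will follow from a rigidity property of $P$. Its proof combines the scaling of edges used for Minkowski summands [16] with an analysis of faces of codimension two, as in the theory of translative tilings [15].

**Proposition 10** *Let $P$ be a one-point tangent polytope with unique lifting, and let $\Lambda$ be indecomposable. Then every function $\theta:\partial P\to\mathbb R$ that is affine on each facet is the restriction of an affine function.*

**Proof.** On the facet belonging to $z$, write $\theta(f+w)=\langle g_z,w\rangle$. If $[z,z']$ is an edge of $\operatorname{conv}Z$, then $g_z-g_{z'}$ is orthogonal to $K_z\cap K_{z'}$. Hence
$$g_z-g_{z'}=\tau_{zz'}(z-z') \tag{6}$$
for some scalar $\tau_{zz'}$. Summing (6) around a cycle shows that $\tau$ is constant on any triangle of edges, and takes equal values on opposite sides of any parallelogram of edges.

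*Step 1: A potential on the cells.* Consider a step from a cell $(\lambda,z)$ to a neighbor $(\lambda',z')$. Assign to it the increment $\tau_{zz'}(\lambda'-\lambda)$. This is $0$ if the bottom is shared, and it is $g_z-g_{z'}$ if the top is shared. We claim that the increments sum to zero along every closed chain.

Refine the tiling to a locally finite polyhedral complex. Since $\mathbb R^n$ is simply connected, it suffices to consider the chain around an $(n-2)$-dimensional face $F$ of this complex. Let $u$ lie in the relative interior of $F$. If all cells containing $u$ have the same bottom, every increment is zero. If they all have the same top, the increments telescope.

Otherwise, by Lemma 7, each of these cells has both a lower and an upper hyperplane through $u$. These hyperplanes contain $F$. There is exactly one of each kind. Indeed, two lower hyperplanes would meet in $\operatorname{aff}F$, which would then contain the bottom, and no upper hyperplane contains the bottom. The argument for two upper hyperplanes is the same.

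So near $u$, the cell with label $z$ is the wedge
$$u+\{\delta:\ \langle\delta,z-z'\rangle\ge0,\ \ \langle\delta,z-z''\rangle\le0\},$$
where $z'\ne z''$ are the labels of the two adjacent cells in the chain. Its opening angle equals the angle between $z'-z$ and $z''-z$. The steps of the chain alternately preserve the bottom and the top.

By Lemma 8, all the labels lie in a plane orthogonal to $F$. This plane meets $\operatorname{conv}Z$ in a polygon, and the labels form a closed walk along the sides of this polygon that never turns back. Suppose that the polygon has $p$ vertices and that the walk goes around it $k$ times. The opening angles add up to $360^\circ$, so $k(p-2)=2$. There are two cases.

1. The polygon is a triangle. Then $\tau$ is constant along the chain. The changes of the bottom sum to zero, and so do the increments.
2. The polygon is a quadrilateral, traversed once. The bottom changes along two opposite sides, and these changes cancel. So the quadrilateral is a parallelogram, and the two nonzero increments cancel as well.

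This proves the claim. Hence the increments are the differences of a vector-valued function on the cells.

*Step 2: The vectors $g_z$ depend affinely on $z$.* Cells with the same bottom are connected by steps with increment zero. So the function from Step 1 has the form $M(\lambda)$, and we may assume $M(0)=0$. The increments are invariant under lattice translations. Therefore $M$ is additive on $\Lambda$, and it extends to a linear map.

By Lemma 8, every edge $[z,z']$ occurs between neighbors with a common top. Hence
$$M(z-z')=g_z-g_{z'}=\tau_{zz'}(z-z').$$
It follows that $g_z=Mz+g$ for a fixed vector $g$, and that every edge vector is an eigenvector of $M$.

*Step 3: $M$ is a multiple of the identity.* Suppose not. Let $U$ be an eigenspace of $M$ and let $U'$ be the sum of the others. Every edge vector lies in $U$ or in $U'$. Lemma 8 gives $\Lambda=(\Lambda\cap U)\oplus(\Lambda\cap U')$, with both summands nonzero.

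Write a linear functional as the pair $(\xi,\xi')$ of its restrictions to $U$ and $U'$, and assume that it vanishes on no edge vector. Its maximizer in $Z$ has no improving edge for $(\xi,0)$, so it lies in the face that maximizes $(\xi,0)$. All edges of that face are parallel to $U'$. Thus the $U$-component of the maximizer depends only on $\xi$. Likewise, the $U'$-component depends only on $\xi'$.

Consequently $Z=Z_1+Z_2$ with $Z_1\subset U$ and $Z_2\subset U'$. For $a,a'\in Z_1$ and $b,b'\in Z_2$,
$$2\langle a-a',b-b'\rangle=|a+b|^2+|a'+b'|^2-|a+b'|^2-|a'+b|^2=0 .$$
Since $Z$ affinely spans $\mathbb R^n$, we get $U\perp U'$. This contradicts indecomposability.

So $M=\tau I$ for some $\tau$, and $\theta(f+w)=\tau\rho^2+\langle g,w\rangle$ on every facet. $\square$

**Theorem 11** *Let $P$ be a one-point tangent polytope with unique lifting, and let $f'\in\operatorname{int}P$ be any fractional point. Let $\pi'$ be the gauge of $P-f'$, and let $\phi'$ be its trivial fill-in function. The following are equivalent.*

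1. *$\Lambda$ is indecomposable.*
2. *$\pi'$ is extreme for the continuous problem.*
3. *$(\phi',\pi')$ is extreme for the mixed integer infinite-group problem.*

**Proof.** $1\Rightarrow2$. Let $\pi'=\frac12(\pi_1+\pi_2)$ with $\pi_1,\pi_2$ valid. Since $\pi'$ is minimal, so are $\pi_1$ and $\pi_2$, and they are sublinear by Theorem 1. Their sum is linear on the cone over each facet, so each of them is linear there.

By Proposition 10, the function $v\mapsto\pi_1(v-f')$ on $\partial P$ is the restriction of an affine function. At a point $v\in f+Z$, validity gives $\pi_i(v-f')\ge1$ for $i=1,2$, so equality holds. These points affinely span $\mathbb R^n$. Hence the affine function is identically $1$, and $\pi_1=\pi'$.

$2\Rightarrow3$. We follow [12, Proposition 20]. If $(\phi',\pi')$ is the midpoint of two valid pairs, both have continuous part $\pi'$. Their integer parts are then at least $\phi'$, so both equal $\phi'$.

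$3\Rightarrow1$. Suppose that $\Lambda=\Lambda^1\perp\Lambda^2$. Then $T$, $Z$ and $V$ are products. By Theorem 9, $T$ is uniform, and hence so are its two factors. Let $\pi^1,\pi^2$ be the gauges of the factors, regarded as functions on $\mathbb R^n$. We have $\pi=\kappa\pi^1+(1-\kappa)\pi^2$ for some $0<\kappa<1$.

For $\beta$ near $\kappa$, let
$$P_\beta=f+\{w:\beta\pi^1(w)+(1-\beta)\pi^2(w)\le1\}.$$
This is the tangent polytope obtained by rescaling the inner product on one factor. The rescaling changes neither $Z$ nor $V$. By Theorem 5, $P_\beta$ is maximal lattice-free with unique lifting.

We use the same two gauges to perturb $(\phi',\pi')$. Let $\eta$ be the positively homogeneous function with
$$\eta(v-f')=\pi^1(v-f)-\pi^2(v-f)\qquad\forall v\in\partial P.$$
It is nonzero, continuous, and linear on the cone over each facet. The function $\pi'$ is strictly convex across the walls between these cones, so $\pi'\pm\epsilon\eta$ is sublinear and nonnegative for small $\epsilon>0$.

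Both $\pi^1$ and $\pi^2$ are at least $1$ on $T$. So both equal $1$ at $v-f$ for every $v\in\Lambda\cap\partial P$, and $\eta(v-f')=0$ there. At all other lattice points, $\pi'(v-f')$ is bounded away from $1$, and $|\eta|/\pi'$ is bounded. Hence $\pi'\pm\epsilon\eta$ is valid for small $\epsilon$.

Let $\phi_\pm$ be the trivial fill-in functions of $\pi'\pm\epsilon\eta$. Their average is a lifting of $\pi'$ and is at most $\phi'$, so it equals $\phi'$. Thus $(\phi',\pi')$ is the midpoint of two distinct valid pairs. $\square$

## 6 Classification

### 6.1 Root systems

We first show that unique lifting forces reflection symmetries.

**Lemma 12** *Let $P$ be a one-point tangent polytope with unique lifting. Scale the inner product so that the shortest nonzero vectors of $\Lambda$ have squared length $2$. These vectors are the roots of a root lattice $\Lambda_0$. For every root $\alpha$,*
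$$\langle z,\alpha\rangle\in\{0,\pm1\}\quad\forall z\in Z,\qquad\langle v,\alpha\rangle\in\mathbb Z\quad\forall v\in\Lambda\cup T .$$
*Moreover, every $z\in Z$ has a nonzero projection onto the span of every block.*

**Proof.** By Theorem 9, $T$ is uniform. By (2), a reducible vector has squared length at least $\rho^2+2$. If $\langle z,\alpha\rangle>0$, then $|z-\alpha|^2<\rho^2+2$. So $z-\alpha\in Z$, which gives $\langle z,\alpha\rangle=1$. The same argument applies to $-\alpha$.

By Lemma 8, differences of elements of $Z$ generate $\Lambda$. So all vectors in $\Lambda\cup T$ have integral inner product with $\alpha$. In particular, the shortest vectors generate a root lattice.

Suppose that $z$ is orthogonal to a block, and let $\alpha$ be a root of that block. Then $\langle z,z+\alpha\rangle=\rho^2$. By the one-point property, $z+\alpha\notin\operatorname{int}K_z$. So some other $z'\in Z$ satisfies $\langle z',z+\alpha\rangle\ge\rho^2$. This gives
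$$1\ge\langle z',\alpha\rangle\ge\rho^2-\langle z',z\rangle=\tfrac12|z'-z|^2\ge1 .$$
Thus $z'-z$ is a root that is not orthogonal to $\alpha$. It lies in the same block, so it is orthogonal to $z$. Then $|z'|^2=\rho^2+2$, a contradiction. $\square$

A lattice is *well-rounded* if its shortest nonzero vectors span $\mathbb R^n$.

**Theorem 13 (Classification)** *Let $\Lambda_0$ be a root lattice of rank $n$, and let $C\subseteq\Lambda_0^*/\Lambda_0$ be a code. Let $\mathcal U$ be a coset of $C$ whose words all have full support and the same weight. Let $\Lambda$ and $T$ be the preimages of $C$ and $\mathcal U$ in $\Lambda_0^*$, and take $f\in-T$.*

1. *The pair $(\Lambda,f)$ has a tangent polytope. It is a one-point polytope with unique lifting.*
2. *Up to scaling, every one-point tangent polytope with unique lifting and a well-rounded lattice arises in this way, from a code whose nonzero words have weight greater than $2$.*
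3. *For a code as in part 2, the lifted inequality is extreme if and only if the blocks cannot be split into two nonempty sets over which $C$ is a direct product.*

**Proof.**

*Part 1.* The common weight of the words is $\rho^2>0$. If $t\in T$ is irreducible, then $|\langle t,\alpha\rangle|<2$ for every root $\alpha$. These numbers are integers, so $t$ is shortest in its class by (R3). Hence $t\in Z$, and $T$ is uniform.

The set $Z$ contains a product of nonzero Weyl orbits, one for each block. By (R2), each orbit sums to zero and spans its block. So $0\in\operatorname{int}\operatorname{conv}Z$, and Theorem 5 applies.

It remains to prove the one-point property. Fix $z\in Z$, and let $R_z$ be the set of roots $\alpha$ with $\langle z,\alpha\rangle=1$. We need two facts.

- *The vector $z$ is a positive combination of all the roots in $R_z$.* On a block, the symmetric map $x\mapsto\sum_\alpha\langle x,\alpha\rangle\alpha$ commutes with the Weyl group. By (R2) it is a positive multiple of the identity. Apply it to the component of $z$ in each block.
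- *The set $R_z$ spans $\mathbb R^n$.* A root either lies in $\pm R_z$, or is orthogonal to $z$, in which case its reflection permutes $R_z$. So the span of $R_z$ is invariant under all the reflections. It contains a root of every block, and (R2) applies.

Suppose that $z+\lambda\in\operatorname{int}K_z$, where $\lambda\in\Lambda$ and $\langle z,\lambda\rangle=0$. For $\alpha\in R_z$ we have $z-\alpha\in Z$, so $\langle z+\lambda,\alpha\rangle>0$. By integrality, $\langle\lambda,\alpha\rangle\ge0$. The first fact forces equality for every $\alpha\in R_z$, and the second gives $\lambda=0$.

*Part 2.* Take $\Lambda_0$ from Lemma 12. It has rank $n$, and $\Lambda\cup T\subseteq\Lambda_0^*$. Put $C=\Lambda/\Lambda_0$ and $\mathcal U=T/\Lambda_0$. Nonzero words of $C$ have weight greater than $2$, since all shortest vectors lie in $\Lambda_0$.

Let $\mathcal U_0$ be the set of words in $\mathcal U$ of weight $\rho^2$. They have full support by Lemma 12. Let $H$ be the subgroup of all $c\in C$ with $\mathcal U_0+c=\mathcal U_0$. It suffices to show that $H=C$. Suppose not, and choose $c\in C\setminus H$ of least weight.

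Let $u\in\mathcal U_0$, and take shortest representatives $z$ of $u$ and $\lambda$ of $c$. By (R2), we can apply the Weyl groups to $\lambda$ so that, in each block where $\lambda$ is nonzero, its inner product with $z$ is positive. Here we use that $u$ has full support. Then
$$|z-\lambda|^2<\rho^2+\omega(c). \tag{7}$$

Let $t$ be a shortest vector among those whose word lies in $u-c+H$. Suppose that $|t|^2\ge|t-\nu|^2+|\nu|^2$ for some nonzero $\nu\in\Lambda$. By the choice of $t$, the word of $\nu$ is not in $H$. So $|t|^2\ge\rho^2+\omega(c)$, which contradicts (7).

Hence $t$ is irreducible, and $t\in Z$ by Theorem 9. It follows that $u-c\in\mathcal U_0+H=\mathcal U_0$. This holds for every $u$ in the finite set $\mathcal U_0$, so $c\in H$, a contradiction.

*Part 3.* The shortest vectors of $\Lambda$ are the roots of $\Lambda_0$. In an orthogonal decomposition of $\Lambda$, each shortest vector lies in one summand, and therefore so does each block. Thus $\Lambda$ decomposes exactly when $C$ does. Now apply Theorem 11. $\square$

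Taking $C=\{0\}$ gives a short list.

**Corollary 14** *Suppose that $\Lambda$ is generated by its shortest vectors. A tangent polytope is a one-point polytope with a unique and extreme lifting if and only if, up to scaling, $\Lambda$ is $A_n$, $D_n$, $E_6$ or $E_7$ and $f\in\Lambda^*\setminus\Lambda$.* $\square$

In these cases $Z$ is the orbit of a minuscule weight, and $\operatorname{conv}Z$ is a classical Delaunay polytope [11, 13]. The polytope $P$ is its polar, up to scaling and translation.

| $\Lambda$ | $\operatorname{conv}Z$ | Facets of $P$ | Vertices of $P$ |
|---|---|---|---|
| $A_n$ | simplex | $n+1$ | $n+1$ |
| $A_n$ | $k$-th hypersimplex, $2\le k\le n-1$ | $\binom{n+1}{k}$ | $2n+2$ |
| $D_n$, $n\ge4$ | cross-polytope | $2n$ | $2^n$ |
| $D_n$, $n\ge5$ | half-cube | $2^{n-1}$ | $2^{n-1}+2n$ |
| $E_6$ | $2_{21}$ | $27$ | $99$ |
| $E_7$ | $3_{21}$ | $56$ | $702$ |

The first row contains the GMIC, the triangle of [12] and the simplex of [6]. In every other row, $P$ has more than $2n$ vertices. So it cannot be built from intervals by coproducts and limits.

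### 6.2 Binary codes

Split the $n$ coordinates into $m$ groups, each of size at least $3$. For $x\in\mathbb Z^n$, let $\sigma(x)\in\mathbb F_2^m$ record the parity of the coordinate sum in each group. For a binary linear code $S\subseteq\mathbb F_2^m$, put
$$\Lambda_S=\{x\in\mathbb Z^n:\sigma(x)\in S\},\qquad f=(\tfrac12,\dots,\tfrac12).$$

**Proposition 15** *For every binary linear code $S$, the pair $(\Lambda_S,f)$ has a tangent polytope $P_S$, which is a one-point polytope with unique lifting. If $S$ has minimum distance at least $3$ and is not a direct product over a partition of its coordinates, then $\Lambda_S$ is well-rounded and the lifted inequality is extreme.*

**Proof.** The kernel of $\sigma$ is a root lattice, with one block $D_k$ for each group of size $k$; here $D_3=A_3$. On such a group, a vector of $T$ has all its entries in $\frac12+\mathbb Z$. Its class modulo $D_k$ is nonzero and contains a vector with entries $\pm\frac12$. So every word has full support and weight $n/4$, and part 1 of Theorem 13 applies.

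The weight of a word of $\Lambda_S/\ker\sigma\cong S$ is its Hamming weight. The second claim therefore follows from part 3. $\square$

**Theorem 16** *Consider the one-point tangent polytopes in $\mathbb R^n$ with unique lifting and a well-rounded lattice. Up to equivalence, there are at most $2^{n^2+O(n)}$ of them. At least $2^{n^2/36-O(n\log n)}$ of them give extreme inequalities.*

**Proof.** By (R1), there are at most $4^n$ root lattices of rank $n$, and each has $|G|\le2^n$. A subgroup of $G$ is generated by at most $n$ elements. So there are at most $2^{n^2}$ codes, each with at most $2^n$ cosets. Theorem 13 gives the upper bound.

For the lower bound, let $n$ be large, and put $m=\lfloor n/3\rfloor$ and $k=\lfloor m/2\rfloor$. Consider the codes with a $k\times m$ generator matrix $[I\mid A]$ such that the rows of $A$ are distinct, and the first row and first two columns of $A$ consist of ones. There are $2^{m^2/4-O(m)}$ such codes, and each has minimum distance at least $3$.

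None of them is a direct product. In a product decomposition, each row of $[I\mid A]$ would be supported on one side, because a codeword that vanishes on the first $k$ coordinates is zero. But the supports of the rows have a common coordinate, and together they cover all coordinates. So Proposition 15 applies.

It remains to show that $P_S$ determines $S$ up to a permutation of coordinates. An equivalence from $P_S$ to $P_{S'}$ pulls the inscribed ball of $P_{S'}$ back to an ellipsoid that touches the facets of $P_S$ at the points $f+Z$. Let $Q$ be its matrix and $f''$ its center. Tangency means that
$$Q(z+f-f'')=s_z\,z\qquad\forall z\in Z, \tag{8}$$
for some scalars $s_z$.

Take $z\in Z$ and roots $\alpha,\beta$ in different blocks with $\langle z,\alpha\rangle=\langle z,\beta\rangle=1$. The points $z$, $z-\alpha$, $z-\beta$ and $z-\alpha-\beta$ lie in $Z$. They span a space of dimension three, since $z$ is nonzero in a third block. So their only linear relation, up to scaling, is the parallelogram relation. The left-hand side of (8) is affine in $z$ and preserves this relation. Hence $s$ takes the same value at all four points.

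It follows that $s$ is constant on the Weyl orbit of $z$. This orbit affinely spans $\mathbb R^n$, so $Q$ is a multiple of the identity. The equivalence is therefore a similarity. It maps roots to roots and permutes the blocks. The support of $\sigma(x)$ is the set of blocks in which the component of $x$ is not in the root lattice. So this permutation maps $S$ to $S'$.

Each equivalence class thus contains at most $m!$ of our codes, and the lower bound follows. $\square$

## 7 Examples of cutting planes

To apply these results to $n$ rows of a simplex tableau, multiply the rows by a basis matrix of $\Lambda$. Then evaluate $\pi$ on the continuous columns and (3) on the integer columns. If the fractional point is not the center, use the gauge about that point and Corollary 6.

**Example 17 (Cubes)** Let $n\ge3$, let $\Lambda=D_n$ be the lattice of integer vectors with even sum, and let $f$ be an integer vector with odd sum. Then $Z=\{\pm e_1,\dots,\pm e_n\}$ and $\pi(w)=\|w\|_\infty$.

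Let $\bar u$ be obtained by rounding each entry of $u$ to a nearest integer, and put $\delta=\|u-\bar u\|_\infty$. The squared distance from $u$ to the integer vectors of the other parity exceeds $|u-\bar u|^2$ by $1-2\delta$. So (3) becomes
$$\phi^{\bar0}(u)=\begin{cases}\delta&\text{if }\sum_i\bar u_i\text{ is even},\\[2pt]1-\delta&\text{if }\sum_i\bar u_i\text{ is odd}.\end{cases}$$
By Corollary 14, this is the unique minimal lifting of the maximum norm, and the pair is extreme. $\square$

**Example 18 (Three rows)** For $n=3$, the map $v\mapsto(v_2+v_3,\,v_1+v_3,\,v_1+v_2)$ takes $\mathbb Z^3$ onto $D_3$. In tableau coordinates, the cube becomes
$$P=\{v\in\mathbb R^3:\ 0\le v_i+v_j\le2\ \text{ for all }i<j\},$$
with center $(\frac12,\frac12,\frac12)$. Consider the rows
$$x_B=\begin{pmatrix}0.5\\0.5\\0.5\end{pmatrix}+\begin{pmatrix}0.5\\0.5\\-0.5\end{pmatrix}y_1+\begin{pmatrix}0.7\\0.4\\0.9\end{pmatrix}x_1+\begin{pmatrix}0.4\\0.5\\0.7\end{pmatrix}x_2,\qquad x_B\in\mathbb Z^3,\ x\in\mathbb Z^2_+,\ y_1\ge0 .$$
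The three columns map to $(0,0,1)$, $(1.3,1.6,1.1)$ and $(1.2,1.1,0.9)$. The second rounds to $(1,2,1)$, with even sum and $\delta=0.4$. The third rounds to $(1,1,1)$, with odd sum and $\delta=0.2$. The cut is
$$y_1+0.4\,x_1+0.8\,x_2\ge1 .\qquad\square$$

**Example 19 (Hypersimplices)** Let $A_n$ be the lattice of integer vectors in the hyperplane $\sum_iw_i=0$ of $\mathbb R^{n+1}$. For $1\le k\le n$, the $k$-th nonzero class gives
$$\pi(w)=\frac{n+1}{k(n+1-k)}\cdot(\text{sum of the }k\text{ largest entries of }w).$$
By Theorem 5, $\phi^{\bar0}(u)=\pi(u-\lambda)$ for a nearest lattice point $\lambda$. Such a point is found by rounding and sorting [11, Chapter 20]. Each of these inequalities is extreme. $\square$

The cuts of Proposition 15 need not be easy to evaluate. Their facet points are the $0/1$ vectors of $\Lambda_S$. Setting all but one coordinate of each group to zero defines a face of their convex hull that is a copy of $\operatorname{conv}S$. Since $\phi^{\bar0}=\pi$ on $[-\frac12,\frac12]^n\subseteq V$, evaluating $\phi^{\bar0}$ includes linear optimization over $S$. When $S$ is the cut space of a graph, this is the maximum cut problem.

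## 8 Conclusion

For tangent polytopes with one lattice point inside each facet, we have determined when the lifting is unique, given its closed form, and decided when the lifted inequality is extreme. For well-rounded lattices the polytopes are classified by root systems and codes. The isolated triangle of the two-row theory is thus one member of a family that has $2^{\Theta(n^2)}$ extreme members in $n$ rows.

Two questions remain open. For lattices that are not well-rounded, Theorems 9 and 11 and Lemma 12 still apply, but we have no explicit list. There are also unique-lifting polytopes with one lattice point inside each facet that are not tangent polytopes, such as coproducts of two intervals that are not parallelograms. We do not know whether the facet points of such a polytope must always be those of a tangent polytope with unique lifting.
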